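# Nash Equilibrium Seeking Without Messages for Strongly Monotone Games of High-Order Lipschitz Nonlinear Players Over Weight-Unbalanced Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers strongly monotone games with Lipschitz pseudo-gradients. The players have unknown, globally Lipschitz, high-order dynamics and interact over a fixed, strongly connected, weight-unbalanced digraph. Deng and Luo obtained exponential convergence in this setting by letting each player transmit an estimate of the whole decision profile. We show that no message is needed, even when every cost depends on every decision. Each player measures only its own decision and one scalar, a weighted sum of differences from its neighbors in one coordinate. Given exact measurements, a common clock, prescribed initial controller states and large constant gains, a periodic output feedback converges exponentially from all plant states. The decisions also follow the full-information gradient flow to any prescribed relative accuracy. On digraphs that are not complete, we determine what the absence of messages costs. For instance, a slowly varying decay rate is compatible with tolerance of integrable sensing errors if and only if that rate is not integrable.

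## 1. Introduction

In a noncooperative game on a network, a player's cost may depend on decisions that the player cannot see. The usual remedy is a consensus estimator: every player stores a copy of the decision profile and sends it to its neighbors [2, 3].

Deng and Luo [1] combined such an estimator with high-order uncertain nonlinear dynamics and a weight-unbalanced digraph. Their Theorems 2 and 4 give exponential convergence by state feedback and by output feedback, respectively. With $N$ players and decisions in $\mathbb R^m$, each player needs from every in-neighbor both its decision and $Nm$ internal variables.

Related results cover linearly parameterized dynamics [4], bounded controls with adaptive gains [5], disturbances and switching networks [6], and delays [7]. Compression reduces the size of the messages [8]. All these algorithms still exchange internal variables over a data link. Such a link is known to be avoidable when each cost involves only observed neighbors [9], or when players measure their realized costs [10]. Neither is assumed here. The recent preprint [11] also addresses equilibrium seeking without communication. Its full text was not available to the author, so no comparison with it is made.

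This paper removes the data link while keeping the assumptions of [1] on the game, the dynamics and the digraph. The contributions are as follows.

(i) An output-based algorithm converges exponentially without transmitting anything (Theorem 1). Its only input from the network is one scalar per player, formed from decisions that the algorithms of [1] already use. The trajectory stays arbitrarily close to the full-information gradient flow. As in [1], the gains depend on global constants. Unlike [1], the algorithm needs a common clock and prescribed initial controller states.

(ii) With a forgetting factor, the algorithm converges from arbitrary controller states at the rate $O(1/t)$, and it tolerates integrable sensing errors. With one scalar message per player, it converges exponentially from arbitrary states (Theorem 2).

(iii) Suppose the digraph is not complete, the Lipschitz bound exceeds the monotonicity modulus, and each controller knows only its own cost. Then matching lower bounds hold (Theorem 3). In particular, the initialization in (i) cannot be dropped by any continuous, periodic, finite-dimensional algorithm with bounded trajectories.

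Several ingredients come from earlier work. Signaling through control actions is classical in decentralized control [12, 13], and robots that communicate by moving are studied in [14]. Matching integrators at a sender and a receiver appear in quantized consensus [15]. Sending a vector through a scalar channel along a persistently exciting direction is the scalarized compression of [16]. We also use reference tracking as in [4], an extended high-gain observer [17], and averaging [18]. The lower bounds adapt the exchange of players between games used by Hart and Mas-Colell [19].

The step taken here is to define each estimate as a linear functional of its owner's *actual* motion. Neighbors can then recover the consensus term exactly, whatever the unknown dynamics do, and the signaling dies out at the equilibrium.

Section 2 formulates the problem. Section 3 gives the algorithm, its analysis and the lower bounds. Section 4 contains two examples, and Section 5 concludes.

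## 2. Preliminaries and Formulation

### 2.1. Preliminaries

*Notations.* $\|\cdot\|$ is the Euclidean or spectral norm, $\otimes$ is the Kronecker product, and $\mathrm{col}$ stacks its arguments. Put $M=Nm$. The matrix $E_i\in\mathbb R^{M\times m}$ is the $i$th block column of $I_M$. Differential inequalities concern locally absolutely continuous functions and hold almost everywhere.

#### 2.1.1. Graph Theory

The digraph $\mathcal G$ has nodes $\mathcal V=\{1,\dots,N\}$, $N\ge2$, and constant weights $a_{ij}\ge0$ with $a_{ii}=0$. Player $i$ senses player $j$ when $a_{ij}>0$. The digraph is *complete* if $a_{ij}>0$ for all $i\ne j$. Its Laplacian is given by $(Lv)_i=\sum_ja_{ij}(v_i-v_j)$.

If $\mathcal G$ is strongly connected, the Perron–Frobenius theorem gives a vector $w$ with $w^TL=0$ and all $w_i\ge1$. Define

$$Q=\mathrm{diag}(w)\otimes I_M,\qquad H=L\otimes I_M+\mathrm{diag}(E_1E_1^T,\dots,E_NE_N^T).$$

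Write $\|v\|_Q^2=v^TQv$ and $\sigma=(\sum_iw_i)^{1/2}$. Then $\|v\|\le\|v\|_Q$ and $\|1_N\otimes x\|_Q=\sigma\|x\|$.

**Lemma 1.** *If $\mathcal G$ is strongly connected, there is $h>0$ with $v^TQHv\ge h\|v\|_Q^2$ for all $v\in\mathbb R^{NM}$.*

*Proof.* Since $w^TL=0$,

$$v^TQHv=\tfrac12\sum_{i,j}w_ia_{ij}\|v_i-v_j\|^2+\sum_iw_i\|E_i^Tv_i\|^2 .$$

The first sum vanishes only if all $v_i$ coincide. The second then vanishes only if their common value is zero. ∎

#### 2.1.2. Variational Analysis

A map $\mathcal F$ is $\omega$-strongly monotone, with $\omega>0$, if $(x-x')^T(\mathcal F(x)-\mathcal F(x'))\ge\omega\|x-x'\|^2$ for all $x,x'$. A continuous strongly monotone map on $\mathbb R^M$ has exactly one zero [20].

### 2.2. Problem Formulation

Player $i$ chooses $x_i\in\mathbb R^m$ to minimize $J_i(x)$, where $x=\mathrm{col}(x_1,\dots,x_N)$. A Nash equilibrium is a profile at which no player gains from a unilateral change. The decision obeys

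$$x_i^{(n_i)}=f_i(X_i)+u_i,\qquad X_i=\mathrm{col}(x_i,\dot x_i,\dots,x_i^{(n_i-1)}),\tag{1}$$

where $n_i\ge1$. The function $f_i$ is unknown and absorbs any uncertain constant parameters. The following assumptions are those of [1].

**Assumption 1.** $\mathcal G$ is strongly connected.

**Assumption 2.** Each $f_i$ is globally $\ell$-Lipschitz.

**Assumption 3.** Each $J_i$ is continuously differentiable and convex in $x_i$. The pseudo-gradient $\mathcal F=\mathrm{col}(\nabla_{x_1}J_1,\dots,\nabla_{x_N}J_N)$ is $\omega$-strongly monotone and $\theta$-Lipschitz.

The unique Nash equilibrium $x^*$ is then the zero of $\mathcal F$. Put $X_i^*=\mathrm{col}(x_i^*,0,\dots,0)$ and $u_i^*=-f_i(X_i^*)$. Symbols without a player index denote stacked vectors. Our benchmark is the full-information gradient flow

$$\dot x^\circ=-\mathcal F(x^\circ),\qquad x^\circ(0)=x(0),\tag{2}$$

which satisfies $\|x^\circ(t)-x^*\|\le e^{-\omega t}\|x(0)-x^*\|$.

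**Definition 1.** An algorithm is *message-free* if each $u_i$ is computed causally from the time, the state $X_i$, and the sensed decisions $x_j+\nu_{ij}$ with $a_{ij}>0$. Here $\nu_{ij}$ is a sensing error. Controller $i$ and its prescribed initial state may depend on $J_i$, the digraph and the constants in the assumptions, but not on the other costs.

The lower bounds apply to this whole class. Our algorithm needs much less. Fix a unit vector $c\in\mathbb R^m$, for example the first coordinate vector. Player $i$ uses only $x_i$ and the scalar

$$\zeta_i=\sum_ja_{ij}\,c^T(x_i-x_j)+\nu_i,\tag{3}$$

where the error $\nu_i=-\sum_ja_{ij}c^T\nu_{ij}$ is locally integrable. We write $\nu=\mathrm{col}(\nu_1,\dots,\nu_N)$.

**Remark 1.** At rest, $\zeta_i$ is one number, while $\nabla_{x_i}J_i$ may depend on $Nm$ numbers. The missing information must therefore be acquired during the transient.

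## 3. Main Results

### 3.1. Message-Free Output-Based Algorithm

The algorithm has three gains $\alpha,\Omega,\kappa\ge1$ and a continuous forgetting factor $\varrho:[0,\infty)\to[0,1]$, all common to the players. Theorem 1 takes $\varrho\equiv0$. Define

$$\varphi(\tau)=\sqrt2\,\mathrm{col}(\sin\tau,\sin2\tau,\dots,\sin M\tau),\qquad \phi(t)=\varphi(\Omega t).$$

Over a period, $\varphi$ has mean $0$ and $\varphi\varphi^T$ has mean $I_M$.

Player $i$ runs two filters with states $p_i,q_i\in\mathbb R^M$ and generates a reference $r_i\in\mathbb R^m$:

$$
\begin{aligned}
d_i&=p_i+\phi\,c^Tx_i, &\dot p_i&=-\dot\phi\,c^Tx_i-\varrho\,d_i,\\
\psi_i&=q_i+\phi\,\zeta_i, &\dot q_i&=-\dot\phi\,\zeta_i-\varrho\,\psi_i,
\end{aligned}\tag{4}
$$

$$\dot r_i=-\nabla_{x_i}J_i(d_i)-\alpha\,c\,\phi^T\big(\psi_i+E_i(E_i^Td_i-x_i)\big).\tag{5}$$

The vector $d_i$ is the player's estimate of $x$.

To track $r_i$, write $n=n_i$ and $e_i=x_i-r_i$. Choose Hurwitz polynomials $s^n+k_ns^{n-1}+\dots+k_1$ and $s^{n+1}+\beta_1s^n+\dots+\beta_{n+1}$. With states $z_{i,1},\dots,z_{i,n},y_i\in\mathbb R^m$ and the abbreviation $z_{i,n+1}=-\sum_{l=1}^nk_lz_{i,l}$, set

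$$
\begin{aligned}
\dot z_{i,l}&=\kappa\big(z_{i,l+1}+\beta_l(e_i-z_{i,1})\big),\qquad 1\le l\le n,\\
\dot y_i&=\kappa\beta_{n+1}(e_i-z_{i,1}),\\
u_i&=\kappa^n(z_{i,n+1}-y_i).
\end{aligned}\tag{6}
$$

The prescribed initial states are

$$p_i(0)=q_i(0)=0,\qquad z_{i,l}(0)=y_i(0)=0,\qquad r_i(0)=x_i(0).\tag{7}$$

The closed loop is globally Lipschitz in its state, uniformly in time. Its solutions are therefore unique and exist on $[0,\infty)$.

*Constants.* Fix $\lambda\in(0,\omega)$ and put $\eta=(\omega-\lambda)/4$. The *design data* are the weighted digraph, the numbers $m,n_i,\ell,\omega,\theta,\lambda$, and the polynomial coefficients. The symbol $C$ denotes constants that depend only on these data. A constant $C_\alpha$ may also depend on $\alpha$, and $C_g$ on all three gains. None depends on $\varrho$, $\nu$, the initial state, or the particular $f_i$ and $J_i$.

We first write the closed loop compactly. Define the mismatch

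$$\mu_i=q_i-\sum_ja_{ij}(p_i-p_j).$$

By (3) and (4),

$$\psi_i=\sum_ja_{ij}(d_i-d_j)+\mu_i+\phi\nu_i,\tag{8}$$

$$\dot\mu_i=-\varrho\mu_i-(\dot\phi+\varrho\phi)\nu_i.\tag{9}$$

Thus, under (7) and exact sensing, $\psi_i$ equals the consensus term at all times, although no $d_j$ is transmitted.

Let $D=\mathrm{col}(x,d)$ and $D^*=\mathrm{col}(x^*,1_N\otimes x^*)$, and let $S$ be the projection $\mathrm{col}(x,d)\mapsto\mathrm{col}(0,d)$. Put

$$F(d)=\mathrm{col}\big(\nabla_{x_1}J_1(d_1),\dots,\nabla_{x_N}J_N(d_N)\big),$$

$$G(D)=\begin{bmatrix}-F(d)\\-\alpha H(d-1_N\otimes x)\end{bmatrix},\qquad
\Phi(\tau)=\begin{bmatrix}I_M\\ I_N\otimes(\varphi(\tau)c^T)\end{bmatrix}.$$

The map $F$ is $\theta$-Lipschitz, since its $i$th block is $E_i^T\mathcal F(d_i)$. Also $G(D^*)=0$. Since $\|c\|=1$, the mean of $\Phi\Phi^T$ is the identity. From (4) we have $\dot d_i=\phi c^T\dot x_i-\varrho d_i$. Together with (5) and (8), this gives

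$$\dot D=\Phi\dot x-\varrho SD,\qquad \dot r=\Phi^TG(D)+\iota,\qquad \|\iota\|\le C_\alpha(\|\mu\|+\|\nu\|).\tag{10}$$

Here and below, $\Phi$ is evaluated at $\Omega t$.

The first estimate concerns the averaged vector field $g(Y)=G(D^*+Y)$. Let $\langle\cdot,\cdot\rangle_*$ be the inner product with norm

$$\|\mathrm{col}(x,d)\|_*^2=\|x\|^2+\|d-1_N\otimes x\|_Q^2 .$$

This norm does not depend on the gains. Set

$$K_0=\theta+\sigma\theta+\sigma,\qquad \alpha_0=1+\frac1h\Big(2\omega+\sigma\theta+\frac{K_0^2}{4\eta}\Big).$$

**Lemma 2.** *Under Assumptions 1 and 3, if $\alpha\ge\alpha_0$ and $0\le\varrho\le1$, then for all $Y$,*

$$\langle Y,g(Y)-\varrho SY\rangle_*\le-(\lambda+3\eta)\|Y\|_*^2 .$$

*Proof.* Write $D^*+Y=\mathrm{col}(x,d)$ and $\tilde d=d-1_N\otimes x$. Put $s_1=\|x-x^*\|$ and $s_2=\|\tilde d\|_Q$, so that $\|Y\|_*^2=s_1^2+s_2^2$. The left side equals

$$-(x-x^*)^TF(d)+\tilde d^TQ\big(-\alpha H\tilde d+1_N\otimes F(d)-\varrho\tilde d-\varrho\,1_N\otimes(x-x^*)\big).$$

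We have $\|F(d)-\mathcal F(x)\|\le\theta s_2$ and $\|F(d)\|\le\theta(s_1+s_2)$. By Lemma 1, the expression is at most

$$-\omega s_1^2+K_0s_1s_2-(\alpha h-\sigma\theta)s_2^2 .$$

Now use $K_0s_1s_2\le\eta s_1^2+K_0^2s_2^2/(4\eta)$ and $\omega=\lambda+4\eta$. ∎

For the tracking loop, define

$$\xi_{i,1}=e_i,\qquad \xi_{i,l}=\kappa^{1-l}x_i^{(l-1)}\quad(2\le l\le n_i),\qquad \tilde y_i=y_i-\kappa^{-n_i}f_i(X_i^*).$$

Let $\chi$ stack $\xi_{i,l}$, $z_{i,l}$ and $\tilde y_i$ over all $i$ and $1\le l\le n_i$.

**Lemma 3.** *Under Assumption 2, there are $P\succ0$ and $a_0>0$, depending only on the design data, such that $W=(\chi^TP\chi)^{1/2}$ satisfies*

$$\dot W\le-(a_0\kappa-C)W+C\big(\|x-x^*\|+\|\dot r\|\big).$$

*Proof.* Omit the player index. By (1) and (6),

$$\dot\xi_l=\kappa\xi_{l+1}\quad(l<n),\qquad \dot\xi_n=\kappa(z_{n+1}-\tilde y)+\kappa^{1-n}\big(f(X)-f(X^*)\big),$$

with the extra term $-\dot r$ in the equation for $\xi_1$. Since $\kappa\ge1$,

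$$\kappa^{1-n}\|f(X)-f(X^*)\|\le\ell\Big(\|x-x^*\|+\sum_{l\ge2}\|\xi_l\|\Big).$$

After stacking the players, we obtain $\dot\chi=\kappa A_0\chi+b$. Here $A_0$ does not depend on the gains, and $\|b\|\le C(\|\chi\|+\|x-x^*\|+\|\dot r\|)$.

To see that $A_0$ is Hurwitz, put $o_l=\xi_l-z_l$ for $l\le n$ and $o_{n+1}=-\tilde y$. Along $\dot\chi=A_0\chi$,

$$\dot o_l=o_{l+1}-\beta_lo_1,\qquad \dot o_{n+1}=-\beta_{n+1}o_1,\qquad \dot z_l=z_{l+1}+\beta_lo_1\qquad(l\le n).$$

This is a cascade whose two characteristic polynomials are the chosen Hurwitz polynomials. Take $P$ with $PA_0+A_0^TP=-I$ and differentiate $W$. ∎

We now combine the two estimates. The matrix $\Gamma(\tau)=\int_0^\tau(\Phi(s)\Phi(s)^T-I)\,ds$ is periodic, hence bounded. Define

$$Z=D-D^*-\Phi e,\qquad Y=Z-\Omega^{-1}\Gamma(\Omega t)g(Z),\qquad U=\|Y\|_*,$$

$$\delta=\varrho\|x^*\|+\|\mu\|+\|\nu\| .$$

Passing to $Z$ eliminates the derivative of the tracking error. Passing to $Y$ removes the oscillation.

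**Lemma 4.** *Let Assumptions 1–3 hold and $\alpha\ge\alpha_0$. There is $\Lambda\ge1$, depending only on $\alpha$ and the design data, with the following property. If $\Omega$ is large enough in terms of $\alpha$, and $\kappa$ in terms of $\alpha$ and $\Omega$, then every solution satisfies*

$$\dot Y=g(Y)-\varrho SY+\Delta,\qquad \|\Delta\|+\|D-D^*-Y\|\le C_\alpha\Big(\frac U\Omega+\Omega W+\delta\Big),\tag{11}$$

$$\dot W\le-\tfrac12a_0\kappa W+\Lambda(U+\delta).\tag{12}$$

*Moreover, $V=U+\eta W/\Lambda$ satisfies*

$$\dot V\le-\lambda V+C_\alpha\delta,\qquad \|X-X^*\|+\|u-u^*\|+\|D-D^*\|\le C_gV.\tag{13}$$

*These conclusions do not use the differential equation for $q_i$.*

*Proof.* The map $g$ is $C_\alpha$-Lipschitz and $g(0)=0$. Hence $\|Y-Z\|\le C_\alpha\|Z\|/\Omega$. For large $\Omega$, this gives $\|Z\|\le2\|Y\|$, and so

$$\|D-D^*\|\le C(U+W),\qquad \|D-D^*-Y\|\le C_\alpha U/\Omega+CW.\tag{14}$$

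Let $\Phi'$ be the derivative of $\Phi$ with respect to $\tau$. Since $\dot x-\dot e=\dot r$, equation (10) yields

$$\dot Z=\Phi\dot r-\Omega\Phi'e-\varrho SD=\Phi\Phi^Tg(Z)-\varrho SZ+\Delta_1 ,$$

where

$$\Delta_1=\Phi\Phi^T\big(g(Z+\Phi e)-g(Z)\big)+\Phi\iota-\Omega\Phi'e-\varrho S(D^*+\Phi e).$$

Thus $\|\Delta_1\|\le C_\alpha(\Omega W+\delta)$.

The function $t\mapsto g(Z(t))$ is locally absolutely continuous. Its derivative has norm at most $C_\alpha\|\dot Z\|\le C_\alpha(\|Z\|+\|\Delta_1\|)$. Because $\Gamma'=\Phi\Phi^T-I$,

$$\dot Y=g(Z)-\varrho SZ+\Delta_1-\Omega^{-1}\Gamma\,\frac{d}{dt}g(Z).$$

Replacing $Z$ by $Y$ in the first two terms costs at most $C_\alpha U/\Omega$. With (14), this proves (11).

By Lemma 2, $\dot U\le-(\lambda+3\eta)U+\|\Delta\|_*$. Enlarge $\Omega$ so that the term $C_\alpha U/\Omega$ contributes at most $\eta U$. Also, (10) and (14) give $\|\dot r\|\le C_\alpha(U+W+\delta)$. Using Lemma 3, we find $\Lambda\ge1$, independent of $\Omega$ and $\kappa$, such that

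$$
\begin{aligned}
\dot U&\le-(\lambda+2\eta)U+\Lambda(\Omega W+\delta),\\
\dot W&\le-(a_0\kappa-\Lambda)W+\Lambda(U+\delta).
\end{aligned}
$$

Choose $\kappa$ so that

$$\tfrac12a_0\kappa\ge\max\{\Lambda,\ 2\lambda+\Lambda^2\Omega/\eta\}.\tag{15}$$

Then (12) holds, and $\dot V\le-\lambda V+(\Lambda+\eta)\delta$. The second part of (13) follows from (14), the definition of $\chi$, and $u_i-u_i^*=\kappa^{n_i}(z_{i,n_i+1}-\tilde y_i)$. ∎

**Theorem 1.** *Let Assumptions 1–3 hold, and let $0<\lambda<\omega$ and $\epsilon>0$. There are constant gains $\alpha,\Omega,\kappa$, depending only on $\epsilon$ and the design data, with the following property. Apply the message-free algorithm (4)–(7) with $\varrho\equiv0$ and exact sensing. For every $X(0)$, all closed-loop signals are bounded and*

$$\|X(t)-X^*\|+\|u(t)-u^*\|\le C_gRe^{-\lambda t},\tag{16}$$

$$\|x(t)-x^\circ(t)\|\le\epsilon Re^{-\lambda t},\tag{17}$$

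*where $R=\|X(0)\|+\|x^*\|+\|u^*\|$. In particular,*

$$\|x(t)-x^*\|\le e^{-\omega t}\|x(0)-x^*\|+\epsilon Re^{-\lambda t}.$$

*Proof.* Take gains as in Lemma 4. By (7) and (9), $\mu\equiv0$, so $\delta\equiv0$.

Since $e(0)=0$, $\varphi(0)=0$ and $\Gamma(0)=0$, we have $Y(0)=\mathrm{col}(x(0),0)-D^*$. The only possibly nonzero entries of $\chi(0)$ are $\kappa^{-l}x_i^{(l)}(0)$ with $l\ge1$, and $\kappa^{-n_i}u_i^*$. Hence

$$U(0)\le CR,\qquad W(0)\le CR/\kappa .$$

By (13),

$$U(t)\le V(t)\le CRe^{-\lambda t},\tag{18}$$

where $C$ is independent of all gains. This proves (16) and bounds $\chi$ and $D$. The remaining states are bounded because $r=x-e$, $p_i=d_i-\phi c^Tx_i$ and $q_i=\sum_ja_{ij}(p_i-p_j)$.

It remains to prove (17). From (12), (15) and (18), $W(t)\le C_\alpha Re^{-\lambda t}/\kappa$. Then (11) gives

$$\|\Delta\|+\|D-D^*-Y\|\le C_\alpha\Big(\frac1\Omega+\frac\Omega\kappa\Big)Re^{-\lambda t}\le\frac R\alpha e^{-\lambda t},\tag{19}$$

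after enlarging first $\Omega$ and then $\kappa$.

Write $D^*+Y=\mathrm{col}(\bar x,\bar d)$ and $s_2=\|\bar d-1_N\otimes\bar x\|_Q$. Lemma 1 and (11) give

$$\dot s_2\le-\alpha hs_2+C(U+\|\Delta\|)\le-\alpha hs_2+CRe^{-\lambda t}.$$

Since $\alpha h\ge2\omega$, it follows that

$$s_2(t)\le CR\big(e^{-\alpha ht}+\alpha^{-1}e^{-\lambda t}\big).$$

Finally, $v=\|\bar x-x^\circ\|$ satisfies $v(0)=0$. Strong monotonicity gives $\dot v\le-\omega v+\theta s_2+\|\Delta\|$. We have

$$\int_0^te^{-\omega(t-s)}e^{-\alpha hs}ds\le\frac{2e^{-\omega t}}{\alpha h},\qquad \int_0^te^{-\omega(t-s)}e^{-\lambda s}ds\le\frac{e^{-\lambda t}}{4\eta}.$$

Therefore $v(t)\le CRe^{-\lambda t}/\alpha$. By (19), a bound of the same form holds for $\|x-x^\circ\|$. Its constant does not depend on the gains, so (17) follows by taking $\alpha\ge C/\epsilon$ at the outset. ∎

**Remark 2.** Theorem 1 gives the exponential convergence of [1, Theorems 2 and 4] without the $Nm$ transmitted variables on each link. Any desired rate can be reached by multiplying all costs by a common positive factor, which leaves $x^*$ unchanged. Estimate (17) shows that signaling disturbs the decisions arbitrarily little. It says nothing about the velocities and inputs, which may be large during the transient.

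### 3.2. Arbitrary Initial States and Sensing Errors

When $\varrho\equiv0$, equation (9) never forgets a mismatch. The next theorem gives three remedies. Call $\varrho$ a *slowly varying rate* if it is positive and continuously differentiable, with $\varrho(t)\to0$ and $\dot\varrho(t)/\varrho(t)\to0$. An example is $(1+t)^{-a}$ with $a>0$.

**Theorem 2.** *Under Assumptions 1–3, there are gains, depending only on the design data, for which (4)–(6) has the following properties. All initial states are arbitrary unless stated otherwise.*

*(i) Let $\varrho$ be a slowly varying rate with $\int_0^\infty\varrho=\infty$. Then $X(t)\to X^*$ for every integrable $\nu$. If $\nu\equiv0$ and (7) holds, then $\|X(t)-X^*\|=O(\varrho(t))$. If $\nu\equiv0$ and $\varrho(t)=1/(1+t)$, this bound holds without (7).*

*(ii) Let $\varrho\in(0,1]$ be constant and let $\nu$ be bounded. Then*

$$\limsup_{t\to\infty}\|X-X^*\|\le C_g\Big(\varrho\|x^*\|+\frac1\varrho\limsup_{t\to\infty}\|\nu\|\Big).$$

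*(iii) Let $\varrho\equiv0$ and $\nu\equiv0$. Suppose each player $j$ transmits the scalar $\phi^Tp_j$, and player $i$ adds*

$$-\omega\phi\Big(\phi^Tq_i-\sum_ja_{ij}(\phi^Tp_i-\phi^Tp_j)\Big)$$

*to $\dot q_i$. Then all signals are bounded and $\|X(t)-X^*\|=O(e^{-\lambda t})$.*

*Proof.* Take gains as in Lemma 4. In all three cases, (13) gives

$$V(t)\le e^{-\lambda t}V(0)+C_\alpha\int_0^te^{-\lambda(t-s)}\delta(s)\,ds.\tag{20}$$

(i) By (9), for $t\ge T$,

$$\|\mu(t)\|\le e^{-\int_T^t\varrho}\,\|\mu(T)\|+C\Omega\int_T^\infty\|\nu\| .$$

Letting $t\to\infty$ and then $T\to\infty$ shows that $\mu\to0$. Thus $\delta$ is the sum of a function tending to zero and an integrable function. By (20), $V\to0$.

Now let $\nu\equiv0$. Under (7), $\mu\equiv0$. For $\varrho=1/(1+t)$, we have $\mu(t)=\varrho(t)\mu(0)$. In both cases $\delta=O(\varrho)$. Slow variation implies that $e^{-\lambda(t-s)/2}\varrho(s)/\varrho(t)$ is bounded on $0\le s\le t$. Hence both terms in (20) are $O(\varrho(t))$.

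(ii) By (9), $\limsup\|\mu\|\le C\Omega\varrho^{-1}\limsup\|\nu\|$. Insert this into (20).

(iii) Equation (9) is replaced by $\dot\mu_i=-\omega\phi\phi^T\mu_i$, the type of dynamics used in [16]. Put

$$\Gamma_0(\tau)=\int_0^\tau(\varphi\varphi^T-I_M)\,ds,\qquad \bar\mu_i=\big(I_M+\omega\Omega^{-1}\Gamma_0(\Omega t)\big)\mu_i .$$

Then $\dot{\bar\mu}_i=-\omega\mu_i+\omega\Omega^{-1}\Gamma_0\dot\mu_i$. For large $\Omega$, we have $\|\mu_i\|\le2\|\bar\mu_i\|$ and $\|\dot{\bar\mu}_i+\omega\bar\mu_i\|\le\eta\|\bar\mu_i\|$. Therefore $\delta=\|\mu\|=O(e^{-(\lambda+3\eta)t})$, and (20) gives $V=O(e^{-\lambda t})$. Boundedness follows as in Theorem 1, now with $q_i=\mu_i+\sum_ja_{ij}(p_i-p_j)$. ∎

### 3.3. Limits of Message-Free Algorithms

Suppose that $\mathcal G$ is not complete and that $\theta>\omega$. Relabel the players so that $a_{21}=0$. Put

$$\bar\omega=\frac{\theta+\omega}2,\qquad \gamma=\frac{\theta-\omega}{\theta+\omega}.$$

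Consider three games. In each, $J_i=\frac{\bar\omega}2\|x_i\|^2$ for $i\ge3$.

| Game | $2J_1/\bar\omega$ | $2J_2/\bar\omega$ | Equilibrium |
|---|---|---|---|
| A | $\lVert x_1\rVert^2$ | $\lVert x_2-\gamma x_1\rVert^2$ | $(0,0,0,\dots,0)$ |
| B | $\lVert x_1-c\rVert^2$ | $\lVert x_2\rVert^2$ | $(c,0,0,\dots,0)$ |
| C | $\lVert x_1-c\rVert^2$ | $\lVert x_2-\gamma x_1\rVert^2$ | $(c,\gamma c,0,\dots,0)$ |

The Jacobian of each pseudo-gradient differs from $\bar\omega I$ by a matrix of norm at most $\bar\omega\gamma$. Since $\bar\omega(1-\gamma)=\omega$ and $\bar\omega(1+\gamma)=\theta$, all three games satisfy Assumption 3.

Fix any plants satisfying Assumption 2 and any initial plant states. A *run* is a closed-loop solution on $[0,\infty)$ from these plant states and the prescribed controller states. It is *nominal* if all sensing errors are zero.

**Theorem 3.** *Let $\mathcal G$ be not complete and let $\theta>\omega$. Consider any message-free algorithm that has nominal runs in games A and B. Let $\varepsilon_A(t)$ and $\varepsilon_B(t)$ be the values of $\|x(t)-x^*\|$ on these runs.*

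*(i) If the decisions converge to the equilibrium on every run of game C with integrable sensing errors, then $\int_0^\infty(\varepsilon_A+\varepsilon_B)=\infty$.*

*(ii) Suppose that, for some $b,K\ge0$, all runs of the three games with bounded sensing errors satisfy*

$$\limsup_{t\to\infty}\|x-x^*\|\le b+K\limsup_{t\to\infty}\max_{i,j}\|\nu_{ij}\| .$$

*Then $b(1+K)\ge\gamma/2$.*

*(iii) Suppose the controllers are finite-dimensional differential equations whose vector fields and output maps are continuous and periodic in time, with a common period $T$. Time-invariant controllers are included. If the two nominal runs are bounded and $\varepsilon_A,\varepsilon_B\to0$, then from some initial state game C has a solution, free of sensing errors, whose decisions stay at a non-equilibrium profile.*

*Proof.* Let $x^A$ and $x^B$ be the decisions on the nominal runs. Form a combined trajectory in which player 2 repeats its plant and controller trajectory from A, and every other player repeats its trajectory from B. Each player then uses the controller assigned to its cost in game C. Define sensing errors by

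$$\nu_{2j}=x_j^A-x_j^B\quad(a_{2j}>0),\qquad \nu_{i2}=x_2^B-x_2^A\quad(a_{i2}>0),$$

and let all other errors be zero. Every controller receives exactly the signals it received on its original run. The combined trajectory is therefore a run of game C.

Because $a_{21}=0$, none of these errors involves $x_1$. All other decisions have equilibrium value zero in both A and B. Hence, on the combined run,

$$\max_{i,j}\|\nu_{ij}\|\le\varepsilon_A+\varepsilon_B,\qquad \|x-x^*\|\ge\|x_2^A-\gamma c\|\ge\gamma-\varepsilon_A.\tag{21}$$

(i) Suppose $\varepsilon_A+\varepsilon_B$ is integrable. Then the combined run converges, so (21) gives $\liminf\varepsilon_A\ge\gamma$. This contradicts integrability.

(ii) On the nominal runs, $\limsup\varepsilon_A\le b$ and $\limsup\varepsilon_B\le b$. The errors in (21) are therefore bounded. Applying the hypothesis to the combined run gives $\gamma-b\le b+2Kb$.

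(iii) The combined state and its derivative are bounded. By the Arzelà–Ascoli theorem, a subsequence of its shifts by $kT$, $k\to\infty$, converges locally uniformly. The sensing errors tend to zero by (21). Using periodicity and continuity, we pass to the limit in the integral equation and obtain a solution of game C without sensing errors. Its decisions equal $(c,0,\dots,0)$ at all times, which is not the equilibrium of C. ∎

**Remark 3.** For a strongly connected digraph that is not complete, and the games of Assumption 3 with $\theta>\omega$, Theorems 2 and 3 match in three ways.

1. For a slowly varying rate $\varrho$, some message-free algorithm both tolerates integrable sensing errors and has nominal error $O(\varrho(t))$ if and only if $\int_0^\infty\varrho=\infty$. In particular, $1/t$ is the best power rate.
2. For games with $\|x^*\|\le\sqrt2$, the smallest noise gain $K$ compatible with a residual error $b$ has order $1/b$ as $b\to0$.
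3. Among continuous periodic finite-dimensional algorithms with bounded trajectories, exact convergence from all initial states requires messages. One scalar per player is enough.

## 4. Examples

Both examples are analytical. No numerical simulation is reported.

*Example 1: A closed motion that changes an estimate.* Let $\varrho\equiv0$ and $\nu\equiv0$. Suppose that during one period $2\pi/\Omega$, player $j$ moves with $\dot x_j=c\,\phi^Tv$ for a fixed $v\in\mathbb R^M$, while the others rest.

Since $\varphi$ has mean zero, $x_j$ returns to its starting point. However, $\dot d_j=\phi\phi^Tv$, so $d_j$ increases by $2\pi v/\Omega$. For each $i\neq j$, the filter output $\psi_i$ changes by $-2\pi a_{ij}v/\Omega$. A closed motion in one coordinate thus conveys $Nm$ numbers.

*Example 2: The electricity market of [1].* Six generators have dynamics $x_i^{(4)}=u_i$ and costs

$$J_i=\gamma_{i1}+\gamma_{i2}x_i+\gamma_{i3}x_i^2-\Big(200-0.1\sum_jx_j\Big)x_i,\qquad 0.10\le\gamma_{i3}\le0.32 .$$

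The Jacobian of $\mathcal F$ is $\mathrm{diag}(2\gamma_{i3}+0.1)+0.1\cdot1_61_6^T$. Hence Assumption 3 holds with $\omega=0.3$ and $\theta=1.34$.

Every cost depends on all six outputs, while each generator has at most two in-neighbors in the digraph of [1]. The algorithms of [1] send six estimates along each of its eight links. Theorem 1 gives exponential convergence at any rate below $0.3$ with none of these 48 signals. The controller order per generator is 18, compared with 11 for the output-based algorithm of [1].

## 5. Conclusions

Under the assumptions of [1], uncertain high-order players can reach the Nash equilibrium exponentially fast without exchanging messages. One exact scalar relative measurement per player suffices, together with the player's own output, a common clock and prescribed initial controller states. On digraphs that are not complete, Theorems 2 and 3 quantify the resulting loss of robustness. Switching digraphs, unsynchronized clocks, and gains chosen without global constants are not covered.
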